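\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tA}{\widetilde{\mathcal{A}}}
\newcommand{\tB}{\widetilde{\mathcal{B}}}
\newcommand{\tC}{\widetilde{\mathcal{C}}}
\newcommand{\tP}{\widetilde{\mathcal{P}}}
\newcommand{\tS}{\widetilde{S}}

\title{A short proof of the finite horizon $H_2$ optimality conditions
for continuous-time linear time-varying systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the formulas of Das, Krishnaswamy and Majhi
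for the functional derivatives of the squared finite horizon $H_2$ error between
two linear time-varying (LTV) systems with continuous coefficients. One
application of the product rule expresses the change in the error exactly, and
all three derivatives are read off from that expression. No state transition
matrix is expanded and no Gramian is differentiated with respect to the model.
The projection form of a stationary reduced-order model follows at every instant
at which its two Gramians are invertible. The same product rule shows that
stationarity in the input and output matrices implies stationarity in the state
matrix.
\end{abstract}

\section{Introduction}

Linear time-varying (LTV) models arise when the parameters of a plant drift, or
when a nonlinear plant is linearized along a trajectory. Such a model may have
many states and be needed only on a bounded time interval. It is then natural to
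look for a smaller model whose impulse response is close to the original one in
the mean square sense on that interval. This is the finite horizon $H_2$ model
order reduction problem.

For stable linear time-invariant (LTI) systems on an infinite horizon, the
first-order optimality conditions go back to Wilson \cite{wilson}, and their
projection structure was developed by Hyland and Bernstein \cite{hyland}. Short
derivations of the gradients are given in \cite{vga} and
\cite[Lemma~7]{vphardy}. They linearize one Lyapunov equation and pair the
result with the dual equation. Time-limited versions of the LTI problem are
treated in \cite{das22,goyal,sinani}.

For discrete-time LTV systems, the gradients were found by Melchior, Van Dooren
and Gallivan \cite{melchior}. The continuous-time result is due to Das,
Krishnaswamy and Majhi, who compute the functional derivatives
\cite[Theorem~6]{dkm} and deduce projection formulas for stationary models with
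invertible Gramians \cite[Theorem~7]{dkm}. Theirs is the only earlier proof of
this result known to us. It treats the three system matrices separately. For the
state matrix, it expands the state transition matrix (STM) with a second-order
remainder, inserts the expansion in two Gramian integrals, and reorders the
resulting triple integrals four times.

The purpose of this paper is to replace that calculation by a single identity.
First, we differentiate in time the product of the observability Gramian of one
system and the reachability Gramian of \emph{another}. This gives the difference
of their squared norms with no remainder. Next, we read off the three
derivatives together, using only the continuity of a Gramian in the
coefficients. Lastly, we obtain the projection formulas under a pointwise
invertibility assumption, and show that one of the three optimality conditions
is redundant.

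The idea of pairing a new state with an old costate to obtain an exact cost
increment is borrowed from optimal control. See Pogodaev and Staritsyn
\cite[Eq.~(4.19)]{pogodaev}, or the cost difference lemma for the linear
quadratic regulator in \cite{fazel}. The role of the observability Gramian as
the costate of a differential Lyapunov equation is also known \cite{vpdp}.
Lemma~\ref{lem:diff} below is an instance of this idea. It is proved directly,
and none of these results is used.

Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} contains
the proofs. Section~\ref{sec:ex} works out an example, and
Section~\ref{sec:concl} concludes.

\medskip
\noindent\textit{\underline{Notations}: An interval $[t_0,t_f]$ with $t_0<t_f$
is fixed. All coefficients and perturbations are real, continuous matrix
functions on it. A dot denotes the time derivative, and the time argument is
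usually omitted. The Frobenius norm is $\|\cdot\|_F$, and
$\langle M,N\rangle:=\int_{t_0}^{t_f}\Tr(M^TN)\,dt$.}

\section{Preliminaries}\label{sec:prelim}

This section recalls the Gramians of an LTV system and states the reduction
problem.

\subsection{Gramians and the finite horizon $H_2$ norm}

Let $S=(\cA,\cB,\cC)$ denote the system $\dot x=\cA x+\cB u$, $y=\cC x$. Its STM
$\psi$ satisfies $\psi(t,t)=I$, $\partial_t\psi(t,\tau)=\cA(t)\psi(t,\tau)$ and
$\partial_\tau\psi(t,\tau)=-\psi(t,\tau)\cA(\tau)$ \cite{kailath}. Its squared
finite horizon $H_2$ norm and its reachability and observability Gramians are
\begin{align}
\|S\|^2&:=\iint_{t_0\le\tau\le t\le t_f}
 \|\cC(t)\psi(t,\tau)\cB(\tau)\|_F^2\,d\tau\,dt,\label{eq:norm}\\
\cP(t)&:=\int_{t_0}^{t}\psi(t,\tau)\cB(\tau)\cB(\tau)^T\psi(t,\tau)^T\,d\tau,
 \nonumber\\
\cQ(t)&:=\int_{t}^{t_f}\psi(\tau,t)^T\cC(\tau)^T\cC(\tau)\psi(\tau,t)\,d\tau.
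 \nonumber
\end{align}
Both Gramians are symmetric, and Leibniz's rule gives
\begin{align}
\dot\cP&=\cA\cP+\cP\cA^T+\cB\cB^T, & \cP(t_0)&=0,\label{eq:P}\\
-\dot\cQ&=\cA^T\cQ+\cQ\cA+\cC^T\cC, & \cQ(t_f)&=0.\label{eq:Q}
\end{align}
Since $\|M\|_F^2=\Tr(MM^T)=\Tr(M^TM)$, integrating \eqref{eq:norm} first in
$\tau$, or first in $t$, gives
\begin{equation}\label{eq:trace}
\|S\|^2=\langle\cC\cP,\cC\rangle=\langle\cQ\cB,\cB\rangle .
\end{equation}

\subsection{The model order reduction problem}\label{sec:problem}

Let $\Sigma=(A,B,C)$ and $\Sigma_r=(A_r,B_r,C_r)$ have orders $n$ and $r$, STMs
$\phi$ and $\phi_r$, and the same numbers of inputs and outputs. Their error
system $S=(\cA,\cB,\cC)$ is given by
\[
\cA=\begin{bmatrix}A&0\\0&A_r\end{bmatrix},\qquad
\cB=\begin{bmatrix}B\\B_r\end{bmatrix},\qquad
\cC=\begin{bmatrix}-C&C_r\end{bmatrix}.
\]
Its STM is $\mathrm{diag}(\phi,\phi_r)$, so its impulse response is that of
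$\Sigma_r$ minus that of $\Sigma$. The cost in \cite{dkm} is therefore
\[
J[A_r,B_r,C_r]:=\|\Sigma-\Sigma_r\|_{H_2[t_0,t_f]}^2=\|S\|^2 .
\]
The Gramians of the error system are
\[
\cP=\begin{bmatrix}P&X\\X^T&P_r\end{bmatrix},\qquad
\cQ=\begin{bmatrix}Q&-Y\\-Y^T&Q_r\end{bmatrix}.
\]
Here $P,Q$ are the Gramians of $\Sigma$ and $P_r,Q_r$ are those of $\Sigma_r$.
The off-diagonal blocks define the $n\times r$ matrices $X$ and $Y$. By
\eqref{eq:P} and \eqref{eq:Q}, they solve
\begin{align}
\dot X&=AX+XA_r^T+BB_r^T, & X(t_0)&=0,\label{eq:X}\\
-\dot Y&=A^TY+YA_r+C^TC_r, & Y(t_f)&=0,\nonumber
\end{align}
so they are the matrices of the same names in \cite{dkm}.\footnote{The integral
in \cite[Eq.~(18)]{dkm} is the transpose of this $Y$. We follow Eq.~(20) and the
theorem statements of that paper.} With
$E:=\begin{bmatrix}0_{r\times n}&I_r\end{bmatrix}^T$, we put
\begin{equation}\label{eq:G}
\begin{aligned}
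G_A&:=E^T\cQ\cP E=Q_rP_r-Y^TX,\\
G_B&:=E^T\cQ\cB=Q_rB_r-Y^TB,\\
G_C&:=\cC\cP E=C_rP_r-CX .
\end{aligned}
\end{equation}

\section{Finite horizon $H_2$ optimality conditions for continuous-time LTV
systems}\label{sec:main}

We first compare the norms of two arbitrary systems of the same dimensions, and
then apply the result to two error systems.

\subsection{An exact formula for the change in the norm}

\begin{lem}\label{lem:diff}
Let $S=(\cA,\cB,\cC)$ and $\tS=(\tA,\tB,\tC)$ have the same dimensions. Let
$\cQ$ be the observability Gramian of $S$ and $\tP$ the reachability Gramian of
$\tS$. Then
\begin{equation}\label{eq:diff}
\|\tS\|^2-\|S\|^2
=\langle 2\cQ\tP,\,\tA-\cA\rangle
+\langle\cQ(\tB+\cB),\,\tB-\cB\rangle
+\langle(\tC+\cC)\tP,\,\tC-\cC\rangle .
\end{equation}
\end{lem}

\begin{proof}
By the product rule, \eqref{eq:P} for $\tS$ and \eqref{eq:Q} for $S$,
\begin{equation}\label{eq:product}
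\frac{d}{dt}(\cQ\tP)
=\cQ(\tA-\cA)\tP+\cQ\tP\tA^T-\cA^T\cQ\tP+\cQ\tB\tB^T-\cC^T\cC\tP .
\end{equation}
The product $\cQ\tP$ vanishes at both $t_0$ and $t_f$. Taking the trace and
integrating thus gives
\[
0=\langle2\cQ\tP,\tA-\cA\rangle+\langle\cQ\tB,\tB\rangle
 -\langle\cC\tP,\cC\rangle .
\]
Add this to
$\|\tS\|^2-\|S\|^2=\langle\tC\tP,\tC\rangle-\langle\cQ\cB,\cB\rangle$, which
holds by \eqref{eq:trace}. As $\cQ$ and $\tP$ are symmetric, the differences of
squares $\langle\cQ\tB,\tB\rangle-\langle\cQ\cB,\cB\rangle$ and
$\langle\tC\tP,\tC\rangle-\langle\cC\tP,\cC\rangle$ factor into the last two
terms of \eqref{eq:diff}.
\end{proof}

\subsection{Functional derivatives of the error}

\begin{defn}
The functional derivative $\partial J/\partial A_r$ is the continuous matrix
function such that, for every continuous $\Delta A_r$,
\[
\lim_{\epsilon\to0}
\frac{J[A_r+\epsilon\Delta A_r,B_r,C_r]-J[A_r,B_r,C_r]}{\epsilon}
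=\Big\langle\frac{\partial J}{\partial A_r},\Delta A_r\Big\rangle .
\]
The derivatives with respect to $B_r$ and $C_r$ are defined in the same way.
Each is unique, since $\langle M,M\rangle=0$ forces a continuous $M$ to vanish.
A model is \emph{stationary} if all three are identically zero.
\end{defn}

\begin{thm}[{\cite[Theorem~6]{dkm}}]\label{thm:grad}
For all $\Sigma$ and $\Sigma_r$ with continuous coefficients, the functional
derivatives of $J$ exist and are
\[
\frac{\partial J}{\partial A_r}=2(Q_rP_r-Y^TX),\qquad
\frac{\partial J}{\partial B_r}=2(Q_rB_r-Y^TB),\qquad
\frac{\partial J}{\partial C_r}=2(C_rP_r-CX).
\]
\end{thm}

\begin{proof}
Let $S$ be the error system, and let $\tS$ be the error system after
$\epsilon(\Delta A_r,\Delta B_r,\Delta C_r)$ is added to $(A_r,B_r,C_r)$, where
$0<|\epsilon|\le1$. Then $\tA-\cA=\epsilon E\,\Delta A_rE^T$,
$\tB-\cB=\epsilon E\,\Delta B_r$ and $\tC-\cC=\epsilon\,\Delta C_rE^T$. By
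Lemma~\ref{lem:diff},
\begin{equation}\label{eq:quot}
\frac{\|\tS\|^2-\|S\|^2}{\epsilon}
=\langle2E^T\cQ\tP E,\Delta A_r\rangle
+\langle E^T\cQ(\tB+\cB),\Delta B_r\rangle
+\langle(\tC+\cC)\tP E,\Delta C_r\rangle .
\end{equation}
As $\epsilon\to0$, the matrices $\tB,\tC,\tP$ tend uniformly to $\cB,\cC,\cP$.
For $\tP$, this is the usual continuity estimate. By \eqref{eq:P}, the
difference $D=\tP-\cP$ satisfies $D(t_0)=0$ and
$\dot D=\tA D+D\tA^T+O(\epsilon)$ uniformly in $t$. Hence
$\|D(t)\|_F\le c|\epsilon|+c\int_{t_0}^t\|D(s)\|_F\,ds$ with $c$ independent of
$t$ and $\epsilon$, and Gr\"onwall's inequality gives
$\|D(t)\|_F\le c|\epsilon|e^{c(t_f-t_0)}$.

In view of \eqref{eq:G}, the quotient \eqref{eq:quot} therefore tends to
$\langle2G_A,\Delta A_r\rangle+\langle2G_B,\Delta B_r\rangle
+\langle2G_C,\Delta C_r\rangle$, as claimed.
\end{proof}

\begin{rem}
The proof of Theorem~\ref{thm:grad} has no counterpart of the STM expansion
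\cite[Lemma~3]{dkm}, and it contains no triple integral. It also needs less than
a time-varying adaptation of the short LTI arguments \cite{vga,vphardy}, which
rest on the same duality between \eqref{eq:P} and \eqref{eq:Q}. That route first
requires the Gramian to be differentiable with respect to $A_r$. It then writes
an equation for this derivative, eliminates the derivative again by duality, and
treats $B_r$ and $C_r$ by separate calculations. Here \eqref{eq:quot} is exact
and covers the three matrices together, so the derivative of the Gramian is
never introduced.
\end{rem}

\subsection{The projection form of a stationary model}

The next theorem contains \cite[Theorem~7]{dkm}. As in \cite{dkm,vga}, its proof
substitutes $X=V_rP_r$ in the equation for $X$. The dual calculation with $Y$
and $Q_r$ made in \cite{dkm} is not needed.

\begin{thm}\label{thm:proj}
Let $(A_r,B_r,C_r)$ be stationary, and let $U$ be the open set of instants at
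which $P_r$ and $Q_r$ are both invertible. On $U$, the matrices $V_r:=XP_r^{-1}$
and $W_r:=YQ_r^{-1}$ are continuously differentiable and satisfy
\begin{gather}
W_r^TV_r=I_r,\qquad B_r=W_r^TB,\qquad C_r=CV_r,\label{eq:proj1}\\
A_r=W_r^T(AV_r-\dot V_r)=(W_r^TA+\dot W_r^T)V_r .\label{eq:proj2}
\end{gather}
\end{thm}

\begin{proof}
Continuous differentiability is inherited from $\cP$ and $\cQ$. By
Theorem~\ref{thm:grad}, we have $Q_r^{-1}G_AP_r^{-1}=0$, $Q_r^{-1}G_B=0$ and
$G_CP_r^{-1}=0$ on $U$. These are the three equations \eqref{eq:proj1}.
Differentiating $X=V_rP_r$, and using \eqref{eq:X} together with \eqref{eq:P}
for $\Sigma_r$, gives
\[
\dot V_rP_r=\dot X-V_r\dot P_r=(AV_r-V_rA_r)P_r+(B-V_rB_r)B_r^T .
\]
Multiply by $W_r^T$ on the left and $P_r^{-1}$ on the right. By
\eqref{eq:proj1}, the last term vanishes and $W_r^T\dot V_r=W_r^TAV_r-A_r$,
which is the first equality in \eqref{eq:proj2}. The second follows because
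$W_r^TV_r=I_r$ on $U$ implies $\dot W_r^TV_r=-W_r^T\dot V_r$.
\end{proof}

\begin{rem}
In \cite[Theorem~7]{dkm}, $P_r$ and $Q_r$ are assumed invertible on all of
$[t_0,t_f]$. Since $P_r(t_0)=Q_r(t_f)=0$, this cannot hold at the endpoints.
Theorem~\ref{thm:proj} covers the natural reading $U=(t_0,t_f)$, and it also
applies on $U$ when the Gramians are singular at some interior instants.
\end{rem}

Both theorems of \cite{dkm} are now proved. Only the trace of
\eqref{eq:product} has been used, and its lower right block yields one more
fact.

\begin{prop}\label{prop:red}
Every reduced-order model satisfies
\begin{equation}\label{eq:red}
\dot G_A=G_AA_r^T-A_r^TG_A+G_BB_r^T-C_r^TG_C,\qquad G_A(t_0)=0 .
\end{equation}
Consequently, if $\partial J/\partial B_r$ and $\partial J/\partial C_r$ vanish
on $[t_0,t_f]$, then so does $\partial J/\partial A_r$.
\end{prop}

\begin{proof}
In \eqref{eq:product}, let $\tS=S$ be the error system, and multiply by $E^T$ on
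the left and $E$ on the right. The relations $\cA E=EA_r$, $\cA^TE=EA_r^T$,
$E^T\cB=B_r$, $\cC E=C_r$ and $\cP(t_0)=0$ give \eqref{eq:red}. If $G_B=0$ and
$G_C=0$, then $G_A$ solves a homogeneous linear differential equation with zero
initial value, so $G_A=0$.
\end{proof}

The redundancy reflects the fact that a time-varying change of coordinates can
turn $A_r$ into any other continuous matrix function without changing $J$.
Vladimirov and Petersen \cite[Sections~6 and~7]{vpdp} use such an invariance to
similar effect in finite horizon quantum control.

\section{An example}\label{sec:ex}

The following example checks the formula for $\partial J/\partial A_r$ directly
and shows that Theorem~\ref{thm:proj} is not vacuous. On $[0,1]$, take
$A=0_{2\times2}$ and $B=C=I_2$. With $e_1=(1,0)^T$ and a constant $b$, take
$A_r=0$, $B_r=be_1^T$ and $C_r=e_1$. Then $P_r=b^2t$, $X=bte_1$, $Q_r=1-t$ and
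$Y=(1-t)e_1$, so that
\[
G_A=b(b-1)t(1-t),\qquad G_B=(b-1)(1-t)e_1^T,\qquad G_C=b(b-1)te_1 .
\]
These satisfy \eqref{eq:red}. For a continuous scalar function $\alpha$, the
definition of $J$ gives
\[
J[\epsilon\alpha,B_r,C_r]=\frac12+\int_0^1\!\!\int_0^t
\Big(b\,e^{\epsilon\int_\tau^t\alpha(s)\,ds}-1\Big)^2d\tau\,dt .
\]
The derivative at $\epsilon=0$ is
$2b(b-1)\int_0^1s(1-s)\alpha(s)\,ds=\langle2G_A,\alpha\rangle$, in agreement
with Theorem~\ref{thm:grad}. For $b=1$ the model is stationary, with $J=1/2$,
$U=(0,1)$ and $V_r=W_r=e_1$.

\section{Conclusion}\label{sec:concl}

For LTV systems with continuous coefficients, the functional derivatives of the
squared finite horizon $H_2$ error have been obtained from the time derivative
of one product of Gramians and a continuity estimate. The projection formulas
for a stationary model hold wherever its two Gramians are invertible. The same
product rule shows that the optimality condition for the state matrix follows
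from the other two.

\end{document}
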